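# Counting Hand-Overs: Limits of Newton Continuation for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton continuation methods such as DynaNewton solve a sequence of problems with growing sample size and shrinking regularization, and hand each solution over to the next problem. We study how many stages they need for logistic regression with $N$ i.i.d. examples in the unit ball and final regularization $1/N$. Our model lets a stage take $K$ steps that satisfy a span condition, stay in a large neighborhood of the new minimizer, and end within unit distance of it. Up to logarithms, the best schedule needs $1+\sqrt{N/K^3}$ stages in the worst case over distributions and dimensions, even if it is chosen in hindsight. The usual rule of pairing sample size $n$ with regularization $1/n$ can be polynomially worse: sampling noise can force $N^{2/3}/K^3$ stages. For $K\le N^{1/9}$, this bound is tight up to logarithms among distributions with generalization gap at most $N^{-1/3}$. The hard distributions depend on $N$ and $K$.

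## 1 Introduction

Let $a_1,\dots,a_N$ be i.i.d. vectors in the unit ball of $\mathbb R^d$, with the labels absorbed into their signs. For $1\le n\le N$ and $1/N\le\nu\le1$, define

$$f_{n,\nu}(x):=\frac1n\sum_{i\le n}\ell(a_i^\top x)+\frac\nu2\|x\|^2,\qquad \ell(\xi):=\log(1+e^{-\xi}),$$

and let $x^*_{n,\nu}$ be the minimizer. The goal is to compute $x^*_{N,1/N}$.

Daneshmand, Lucchi and Hofmann [1] approach this point through a sequence of pairs $(n_t,\nu_t)$, taking one Newton step on each. Their analysis lets both parameters change geometrically, and their logistic regression experiments finish in a few epochs. However, their hand-over test certifies quadratic convergence for standard self-concordant functions, and for the logistic loss this property is guaranteed only for the rescaled objective $f_{n,\nu}/(4\nu)$. After rescaling, their Corollary 2 gives $\tilde O(\sqrt N)$ stages. Could a better test, a better use of subsamples, or more work per stage recover the geometric rate?

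We obtain two answers.

(i) With $K$ steps per stage, the worst-case number of stages of the best schedule is $\tilde\Theta(1+\sqrt{N/K^3})$. A schedule with logarithmically many stages therefore needs $K=\tilde\Omega(N^{1/3})$. Subsampling does not reduce the worst-case number of stages.

(ii) The *coupled* schedules $\nu_t=1/n_t$, which DynaNewton uses, can need $\tilde\Omega(N^{2/3}/K^3)$ stages. Along these schedules the minimizer can move like a random walk, and the cost is then set by its quadratic variation. An upper bound in terms of the generalization gap matches this example for $K\le N^{1/9}$.

Every stage counted in the lower bounds uses at least $N/20$ examples. For comparison, SAGA [2] solves the same problems in $O(\log N)$ epochs.

The results hold in the model of Section 3.1. Only a point is passed between stages, each minimizer is tracked to unit distance, and the iterates stay within $\sqrt N/4$ of their target. The steps must satisfy a span condition, which then holds for full, damped and regularized Newton steps. The hard distributions depend on $N$ and $K$. Their dimension is $O(N^3)$ in (i) and at most $N^{1/3}$ in (ii).

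## 2 Related work

**Adaptive sample sizes.** Ada Newton [3] and its successors [4, 5] prove geometric growth of the sample under self-concordance assumptions. Our bounds concern logistic regression without such assumptions, so they do not contradict these results.

**Regularization paths and continuation.** The closest upper bound is due to Marteau-Ferey, Bach and Rudi [6]. They follow the regularization path with $O((1+\|x^*\|)\log N)$ Newton steps, which is $O(\sqrt N\log N)$ in the worst case. Zhu and Liu [7] bound the cost of approximating the whole path. Lower bounds are known for the number of kinks of the Lasso path [8] and for long-step interior-point methods [9]. We know of no earlier lower bound for continuation over both sample size and regularization.

**Lower bounds and acceleration.** Carmon et al. [10] show that $\tilde\Theta(R^{2/3})$ minimizations over unit balls are necessary and sufficient to reach a minimizer at distance $R$. Our upper bounds use their algorithm, and the upper half of (i) simply combines it with the path estimate of [1]. Their lower bound concerns a single nonsmooth function and has size $N^{1/3}$ at $R=\sqrt N$. Ours show that tracking a path can cost polynomially more.

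Our chains follow the Nemirovski-type construction used in [10], and our span condition is a robust form of the zero-respecting condition of [11]. Ouyang and Squires [12] give hard logistic data sets for first-order methods. The pair of misclassified examples that generates noise in Section 3.4 comes from the statistical lower bound of Hazan, Koren and Levy [13].

## 3 Limits of Newton Continuation

Put $L:=\log N$, $\Delta:=L^2$ and $\sigma(\xi):=1/(1+e^{-\xi})$. Throughout, $N$ exceeds an absolute constant, $o(1)$ terms are uniform in all other parameters, and tildes hide powers of $L$.

### 3.1 Newton's Method

At $x=x^*_{n,\nu}$, the optimality condition reads

$$n\nu\,x=\sum_{i\le n}p_ia_i,\qquad p_i:=\sigma(-a_i^\top x). \tag{1}$$

We call $a_i^\top x$ the *margin* and $p_i$ the *weight* of example $i$. The *force* of a set of examples on a coordinate is their contribution to that coordinate of the sum in (1). Taking the inner product with $x$ and using $\xi\sigma(-\xi)\le1/e$ gives

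$$\|x^*_{n,\nu}\|\le(e\nu)^{-1/2}\le\sqrt{N/e}. \tag{2}$$

An example is *awake* at $z$ if its margin there is below $\Delta$, and *asleep* otherwise. The loss, gradient and Hessian of a sleeping example have size at most $e^{-\Delta}=N^{-\log N}$. Given points $z_0,z_1,\dots$, let $\mathcal S_j$ be the span of those $a_1,\dots,a_N$ that are awake at one or more of $z_0,\dots,z_j$.

**Definition.** A move $(m,\mu)\to(n,\nu)$ is a *$K$-step hand-over* if there are points $z_0,\dots,z_K$ such that

- **(H1)** $\|z_0-x^*_{m,\mu}\|\le1$ and $\|z_K-x^*_{n,\nu}\|\le1$;
- **(H2)** $\|z_j-x^*_{n,\nu}\|\le\sqrt N/4$ for all $j$;
- **(H3)** $\operatorname{dist}(z_{j+1},\mathcal S_j)\le2$ for all $j<K$.

By strong convexity, (H1) holds if each problem $f_{n,\nu}$ is solved to suboptimality $\nu/2$. Condition (H2) says that the stage is warm-started. It holds at every point that passes the test $\|\nabla f_{n,\nu}\|\le\eta\sqrt\nu$, $\eta<1/4$, of [1]. It also holds along any descent method that starts with suboptimality at most $1/32$.

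Condition (H3) permits even exact minimization over all examples that have been awake. It also covers Newton's method in exact arithmetic.

**Lemma 1.** *Let $K\le N$, $\|z_0-x^*_{m,\mu}\|\le1$, and*

$$z_{j+1}=z_j-\alpha_j\big[\nabla^2f_{n,\nu}(z_j)+\theta_jI\big]^{-1}\nabla f_{n,\nu}(z_j),$$

*with arbitrary $\alpha_j\in[0,2]$ and $\theta_j\ge0$. Then (H2) implies (H3).*

*Proof.* Examples asleep at $z_0$ have weight at most $e^{1-\Delta}$ at $x^*_{m,\mu}$. Hence (1) gives $\operatorname{dist}(z_0,\mathcal S_0)\le1+Ne^{1-\Delta}$.

Write $z_{j+1}=z_j+\alpha_j\zeta$. By (H2) and (2), $\|\zeta\|\le2N$. Let $\Pi$ be the projection onto $\mathcal S_j^\perp$. It annihilates every example that is awake at $z_j$, so applying it to the Newton system gives

$$(\nu+\theta_j)\Pi\zeta=-\nu\Pi z_j+O(Ne^{-\Delta}).$$

Thus $\|\Pi z_{j+1}\|\le\|\Pi z_j\|+O(N^2e^{-\Delta})$. The spaces $\mathcal S_j$ increase, so the claim follows by induction. ∎

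In the other direction, nearby minimizers always admit a hand-over.

**Lemma 2.** *Let $R_K:=\max\{1,\min\{(K/L^4)^{3/2},\sqrt N/40\}\}$. If $\|x^*_{m,\mu}-x^*_{n,\nu}\|\le R_K$, then $(m,\mu)\to(n,\nu)$ is a $K$-step hand-over.*

The proof, in the Appendix, uses accelerated trust-region steps.

### 3.2 Continuation Method

A *schedule* is a sequence $(n_t,\nu_t)_{t=0}^T$ in $\{1,\dots,N\}\times[1/N,1]$ with $\nu_0=1$ and $(n_T,\nu_T)=(N,1/N)$. It may depend on the entire sample and need not be monotone. Let $T_K$ be the least $T$ for which some schedule consists of $K$-step hand-overs. Let $T^{\rm c}_K$ be the same minimum over coupled schedules.

Both lower bounds use one construction, which we call a *rack*. It attaches $M$ chains to a *clock* coordinate $s$. As the clock advances, it stretches the chains one after another. Stretching a chain takes more than $K$ steps, so a hand-over cannot advance the clock far.

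Set

$$k:=K+2,\qquad w:=k^2L^3,\qquad A:=kL^4,\qquad h:=k^{3/2}L^4,$$

so that $Aw=h^2/L$. Let $M\ge1$ satisfy $hM\le\sqrt N/L$. Besides $s$, we use a bias coordinate $b$ and chain coordinates $y_{g,i}$ for $1\le g\le M$ and $1\le i\le k$. The corresponding unit vectors are $e_s$, $e_b$ and $e_{g,i}$.

| Type | Vector | Probability |
|---|---|---|
| driver $g$ | $\frac12e_{g,1}+A\,(g\,e_b/\sqrt N-e_s/h)$ | $w/N$ |
| link $(g,i)$, $i<k$ | $\frac12(e_{g,i+1}-e_{g,i})+40\Delta\,e_b/\sqrt N$ | $wL/N$ |
| bias | $2e_b/\sqrt N$ | all remaining mass |

These vectors have norm at most 1. Drivers and links have total probability at most $Mh^2/(L^4N)\le L^{-6}$. The examples that we add later do not touch the chain coordinates.

By the Chernoff bound, the following holds except with probability $e^{-\Omega(L^3)}$: every driver or link type of probability $\pi$ occurs between $\pi N/40$ and $2\pi N$ times in every prefix of length at least $N/20$. We assume this event from now on.

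Write $-\Psi$ and $U$ for the forces of the drivers and links on $s$ and on $b$. Since weights are at most 1,

$$0\le\Psi\le\frac{2hM}{L},\qquad 0\le U\le\frac{2wAM^2+80MkwL\Delta}{\sqrt N}\le\frac{h^2M^2}{\sqrt N}. \tag{3}$$

For $b>0$, the *reading* of the clock is $\chi:=\sqrt N s/(hb)$. Driver $g$ has margin

$$\tfrac12y_{g,1}+A\,(b/\sqrt N)\,(g-\chi).$$

**Lemma 3.** *Suppose that $x^*_{n,\nu}$ has $b\ge\sqrt N/20$.*

*(a) If $\chi\le g-1$, then $|y_{g,i}|\le1$ for all $i$, and driver $g$ has weight at most $e^{-\Delta}$.*

*(b) If $\chi\ge g+1$, $n\ge N/20$ and $n\nu\le2$, then $y_{g,k}>3$, and driver $g$ has weight at least $1-e^{-\Delta}$.*

*Proof.* Write $y_i=y_{g,i}$. By (2), the bias contributes between $2\Delta$ and $40\Delta$ to the margin of each link.

(a) With all other coordinates fixed, $y$ minimizes a $\nu$-strongly convex function. At $y=0$, every example touching the chain has margin at least $2\Delta$, so the gradient has norm at most $e^{-2\Delta}$. Hence $\|y\|\le Ne^{-2\Delta}$, which gives both claims.

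(b) Let $\lambda:=n\nu\in[1/20,2]$. Let $q_0$ be half the total weight of the copies of driver $g$, let $q_i$ be half the total weight of the copies of link $(g,i)$, and put $q_k:=0$. Then $q_0\le w$, and (1) gives

$$\lambda y_i=q_{i-1}-q_i.$$

If the largest $q_i$ has $1\le i<k$, then $y_i\le0\le y_{i+1}$. That link is then asleep, and $q_i\le1$. In every case, therefore, all $q_i\le w$.

Each link has at least $wL/40$ copies, so its weight is at most $80/L<1/2$. Its margin is thus positive, which gives $y_i-y_{i+1}\le80\Delta$. The mean of the $y_i$ is $q_0/(\lambda k)$, so

$$y_1\le\frac{q_0}{\lambda k}+80k\Delta,\qquad y_k\ge\frac{q_0}{\lambda k}-80k\Delta.$$

The first inequality bounds the driver's margin by $10kL^3+40kL^2-kL^4/20\le-\Delta$. This proves the claim about its weight and gives $q_0\ge w/160$. The second inequality now yields $y_k\ge kL^3/320-80kL^2>3$. ∎

For a move $(m,\mu)\to(n,\nu)$, unprimed quantities will refer to $x^*_{m,\mu}$ and primed ones to $x^*_{n,\nu}$.

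**Lemma 4.** *Consider a $K$-step hand-over with $n\ge N/20$, $n\nu\le2$ and $b'\ge\sqrt N/3$. Then $b\ge\sqrt N/13$. Moreover, if $\chi\le c$ for some $c\in[0,M-2]$, then $\chi'\le c+3$.*

*Proof.* By (H2), every $z_j$ has bias coordinate at least $\sqrt N/12$. The first claim then follows from (H1).

Suppose that $\chi\le c$ and $\chi'>c+3$, and let $g:=\lceil c\rceil+1$. Lemma 3 gives $|y_{g,i}|\le1$ for all $i$, and $y'_{g,k}>3$. We show by induction on $j$ that

$$|y_{g,i}(z_j)|\le2\quad\text{for all }i>j.$$

For $j=0$ this follows from (H1). Suppose it holds up to $j$. Every link $(g,i)$ with $i>j$ then has margin at least $40\Delta/12-2\ge\Delta$ at $z_0,\dots,z_j$. Hence all vectors in $\mathcal S_j$ vanish in the coordinates $y_{g,i}$ with $i>j+1$, and (H3) completes the step.

Since $k>K$, we get $|y_{g,k}(z_K)|\le2$. Together with $y'_{g,k}>3$, this contradicts (H1). ∎

### 3.3 Reducing Regularization Strength

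We first let the schedule use both parameters freely.

**Theorem 5.** *Let $K\ge1$.*

*(a) For every sample, $T_K=\tilde O(1+\sqrt{N/K^3})$. This is achieved with $n_t=N$ for all $t$.*

*(b) There is a distribution in dimension $O(N^3)$, depending on $N$ and $K$, for which*

$$T_K\ge L^{-7}\sqrt{N/K^3}$$

*with probability at least $1-1/N$. The bound holds even if only stages with $n_t\ge N/20$ are counted.*

The difficulty in (b) is a possible shortcut. A schedule could move the clock to its final position on a small subsample, where the chains are incomplete, and add the remaining data afterwards. We prevent this by driving the clock with examples that a small subsample overfits, so that they exert little force.

*Proof.* (a) Let $\nu<\mu$. As in [1], $\nabla f_{N,\mu}(x^*_{N,\nu})=(\mu-\nu)x^*_{N,\nu}$. Strong convexity and (2) give

$$\|x^*_{N,\mu}-x^*_{N,\nu}\|\le(1-\nu/\mu)\,\nu^{-1/2}\le2(\nu^{-1/2}-\mu^{-1/2}).$$

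Increase $\nu^{-1/2}$ from 1 to $\sqrt N$ in steps of $R_K/2$, shortening the last step, and apply Lemma 2.

(b) Take a rack with $M:=\lfloor\sqrt N/(Lh)\rfloor$. If $M<L$, the claimed bound is at most 1 and any distribution works. So assume $M\ge L$.

With total probability $1/L$, draw a *probe* $e_s/\sqrt N+e_v/2$, where $v$ is uniform among $N^3$ further coordinates. With probability at least $1-1/N$, the rack event holds together with the following two events:

- No coordinate $v$ is drawn twice.
- Every prefix of length at least $\sqrt N$ contains a fraction $(1+o(1))/L$ of probes and a fraction $1-o(1)$ of bias examples.

At $x^*_{m,\mu}$, put $r:=N\mu\ge1$, $\lambda:=m\mu$, $u:=b/\sqrt N$ and $\omega:=Ls/b$. Then $\chi=(1+o(1))M\omega$. Let $\varphi$ be the fraction of probes in the prefix. Eliminating the coordinates $v$ from (1) shows that all probes have the same weight $p$, and that

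$$p=\sigma\Big(-\frac{s}{\sqrt N}-\frac p{4\lambda}\Big),\qquad s=\frac{\varphi p\sqrt N}{r}-\frac\Psi\lambda. \tag{4}$$

For $m\ge\sqrt N$, the $b$-coordinate of (1) reads

$$ru=(2-o(1))\,\sigma(-2u)+U\sqrt N/m. \tag{5}$$

Since $U\ge0$, $2\sigma(-1)>1/2$ and $2\sigma(-2/3)>2/3$, this implies

$$ru\ge\tfrac12,\qquad u\ge\tfrac13\ \text{ if }r\le2,\qquad ru\ge\tfrac23\ \text{ if }r\ge2. \tag{6}$$

In particular, Lemma 4 applies to every hand-over into the region $Q:=\{m\ge N/20,\ r\le2\}$.

*Outside $Q$, if $b\ge\sqrt N/13$, then $\chi\le0.8M$.* We may assume $s>0$, so that $p\le\sigma(-p/(4\lambda))\le1/2$. For $m\ge\sqrt N$, (4) gives $\omega\le(1+o(1))\,p/(ru)$. There are three cases.

- If $m\ge\sqrt N$ and $r>2$, then (6) gives $\omega\le3/4+o(1)$.
- If $\sqrt N\le m<N/20$ and $r\le2$, then $\lambda\le1/10$. Since $\sigma(-5/6)<1/3$, we have $p\le1/3$, and so $\omega\le2/3+o(1)$.
- If $m<\sqrt N$, then (2) and $b\ge\sqrt N/13$ give $r\le63$, so $\lambda\le63/\sqrt N$. Now $p\le e^{-p/(4\lambda)}$ forces $p\le N^{-1/3}$, and $\omega\le13Lp=o(1)$.

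*At $(N,1/N)$, we have $\chi\ge0.85M$.* Here $r=\lambda=1$ and $u\ge1/2$. By (3) and (5), $u\le2\sigma(-1)+o(1)<0.54$. By (4), $s/\sqrt N\le o(1)$, so either $p>1/2$ or $p\ge\sigma(-1/8-o(1))>0.468$. Finally, $\Psi\le2\sqrt N/L^2$. Hence $\omega\ge0.468/0.54-o(1)>0.86$.

Now take any schedule of $K$-step hand-overs. It starts outside $Q$ and ends inside. Its last pair outside $Q$ has $b\ge\sqrt N/13$ by Lemma 4, and hence reading at most $0.8M$. Applying Lemma 4 repeatedly, the reading $j\le M/60$ stages later is at most $0.8M+3j$. So at least $M/60\ge L^{-7}\sqrt{N/K^3}$ stages lie in $Q$. ∎

For constant $K$, Theorem 5 shows that the $\tilde O(\sqrt N)$ worst-case stage counts obtained from [1, Corollary 2] and from [6] are optimal in our model, up to logarithms.

### 3.4 Increasing Sample Size

We turn to coupled schedules. Write $x_n:=x^*_{n,1/n}$. For a fresh example $a$, define the generalization gap

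$$\gamma_n:=\mathbf E\big[\ell(a^\top x_n)-\ell(a_1^\top x_n)\big].$$

The function $F_n:=nf_{n,1/n}$ is 1-strongly convex, so replacing $a_1$ by $a$ moves $x_n$ by at most $\|a_1\|+\|a\|$. Exchanging the roles of $a$ and $a_1$, as in the stability argument of [14], gives

$$\gamma_n\le\mathbf E\,\|a_1\|(\|a_1\|+\|a\|)\le2\,\mathbf E\|a\|^2\le2. \tag{7}$$

**Theorem 6.** *Let $K\ge1$ and $0<\gamma\le N^{-1/3}$. There is a distribution in dimension at most $N^{1/3}$, depending on $N$, $K$ and $\gamma$, such that $\gamma_n\le\gamma$ for all $n$ and*

$$T^{\rm c}_K\ge L^{-14}\,\gamma N/K^3$$

*with probability at least $1-1/N$. The bound holds even if only stages with $n_t\ge N/2$ are counted.*

The proof is in the Appendix. The idea is to push a clock with about $\gamma N$ misclassified examples of random sign. They contribute gradient but almost no curvature, so the clock performs a random walk. It passes a chain after about $h^2=\tilde O(K^3)$ of them have arrived. Using several independent clocks prevents the schedule from skipping ahead to a time when the walk has returned.

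With $\gamma=N^{-1/3}$ and $K=1$, every coupled schedule needs $\tilde\Omega(N^{2/3})$ stages. On the same sample, changing only the regularization takes $\tilde O(N^{1/2})$.

### 3.5 Data-Adaptive Schedule

The generalization gap also bounds the quadratic variation of the path. This yields a schedule that matches Theorem 6.

**Theorem 7.** *Suppose that $\gamma_n\le\mathcal H(n)$ for all $n\le N$, where $\mathcal H$ is non-negative and non-increasing. Then*

$$\mathbf E\,T^{\rm c}_K=\tilde O\Big(1+\sqrt{N/K^3}+K^{-3}\sum_{n\le N}\mathcal H(n)\Big).$$

*Consequently, if $\sqrt{K^3/N}\le\gamma\le N^{-1/3}$, the worst case of $\mathbf E\,T^{\rm c}_K$ over distributions with all $\gamma_n\le\gamma$ is $\tilde\Theta(\gamma N/K^3)$.*

*Proof.* By (7) we may assume $\mathcal H\le2$. Put $\Gamma:=\sum_{n\le N}\mathcal H(n)$ and $R:=R_K$. For $m<n$, strong convexity gives

$$\begin{aligned}\|x_m-x_n\|^2&\le F_n(x_m)-F_n(x_n)+F_m(x_n)-F_m(x_m)\\&=\sum_{m<i\le n}\big[\ell(a_i^\top x_m)-\ell(a_i^\top x_n)\big].\end{aligned}$$

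Let $\rho_n:=\mathbf E\,\ell(a_1^\top x_n)\in[0,\log2]$. The last sum has expectation $(n-m)(\gamma_m+\rho_m-\rho_n)$.

Fix a power of two $B$, and sum over the blocks $[m,n]=[1+jB,\,1+(j+1)B]$ contained in $[1,N]$. The $\rho$ terms telescope, so

$$\sum_{\text{blocks}}\mathbf E\|x_m-x_n\|^2\le\Gamma+3B.$$

Call a block *bad* if $\|x_m-x_n\|>R$. The expected number of bad blocks of length $B$ is at most $(\Gamma+3B)/R^2$. No block of length 1 is bad, because $\|\nabla F_{m+1}(x_m)\|\le1$.

Let $B_0$ be the largest power of two not exceeding $R\sqrt N$. Partition $[1,N]$ into at most $N/B_0$ blocks of length $B_0$ and at most $\log_2N$ shorter blocks. Halve bad blocks until none remains. By Lemma 2, the endpoints form a coupled schedule of $K$-step hand-overs. Each halving adds one stage, so the expected length is at most

$$\frac N{B_0}+\log_2N+\sum_{B=1,2,4,\dots,B_0}\frac{\Gamma+3B}{R^2}=O\Big(\frac{\sqrt N}{R}+L+\frac{L\Gamma}{R^2}\Big).$$

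Substituting $R_K$ and using $\Gamma\le2N$ proves the upper bound. The last statement follows from Theorem 6. ∎

In low dimension, the exponent $2/3$ is exact for a more restrictive kind of stage, with no assumption on the gap. Call a stage *short* if its two minimizers are at distance at most 1. This includes every stage certified by the test of [6, Lemma 2], which asks for a Newton decrement of at most $\sqrt\nu/7$ at the previous minimizer.

**Corollary 8.** *Let $T^\circ$ be the least length of a coupled schedule of short stages. Over all distributions on the unit ball in dimension $\lceil L^2\rceil+1$, the worst case of $\mathbf E\,T^\circ$ is $\tilde\Theta(N^{2/3})$.*

The proof is in the Appendix.

## 4 Conclusion

In our hand-over model, the number of stages $T$ and the number of steps per stage $K\le N^{1/3}$ trade off as $T^2K^3=\tilde\Theta(N)$ in the worst case. Tying the regularization to the sample size can cost polynomially more, because the method must then follow the sampling noise.

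These bounds concern tracking the empirical minimizers, which may demand more precision than good prediction does. They do not cover methods that carry extra information between stages. We also leave open the worst case of $T^{\rm c}_1$ when neither the dimension nor the gap is restricted. It lies between $\tilde\Omega(N^{2/3})$ and $N$.

## A Appendix

### A.1 Proofs

**Proof of Lemma 2.** If $R_K=1$, take $z_j=x^*_{m,\mu}$ for all $j$. By (1), this point is within $Ne^{-\Delta}$ of $\mathcal S_0$. Otherwise $R:=R_K$ satisfies $1<R\le\sqrt N/40$ and $K\ge R^{2/3}L^4$. We use the following result.

> **[10, Theorem 6 and Algorithms 1–2].** Let $F$ be strictly convex and $\beta$-smooth, with minimizer $x^*$. Suppose $\|z_0-x^*\|\le\bar R$ and $F(z_0)-F(x^*)\le\epsilon_0$. Suppose an oracle returns the minimizer of $F$ over a unit ball with any given center, up to distance $(12+126\beta\bar R/\epsilon)^{-1}$. Then $O(\bar R^{2/3}\log(\epsilon_0/\epsilon)\log(\beta\bar R^2/\epsilon))$ calls produce an $\epsilon$-minimizer. The centers lie within $\sqrt{18}\,\bar R$ of $x^*$. They are linear combinations of $z_0$, earlier oracle outputs, and gradients at those outputs.

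Truncate the loss by setting $\tilde\ell(\xi):=\ell(\xi)-\ell(\Delta)-\ell'(\Delta)(\xi-\Delta)$ for $\xi<\Delta$, and $\tilde\ell(\xi):=0$ otherwise. This function is convex and continuously differentiable. With the convention $\tilde\ell''(\Delta)=0$, its first two derivatives are within $e^{-\Delta}$ of those of $\ell$. The minimizers of the truncated objectives $\tilde f$ are therefore within $Ne^{-\Delta}$ of the original ones.

Apply the quoted result to $F=\tilde f_{n,\nu}$, with $z_0=\arg\min\tilde f_{m,\mu}$, $\bar R=R+1$, $\beta=2$, $\epsilon_0=\bar R^2$ and $\epsilon=\nu/8$. It makes $O(R^{2/3}L^2)$ calls and ends within distance 1 of $x^*_{n,\nu}$, so (H1) holds.

To answer a call with center $c$, let $H:=\nabla^2F(c)$. Since $|\ell'''|\le\ell''$ and $e^{-\Delta}=o(\nu)$, we have $H/3\preceq\nabla^2F\preceq3H$ on the unit ball around $c$. Starting at $c$, iterate

$$z\leftarrow\operatorname*{arg\,min}_{\|x-c\|\le1}\ \nabla F(z)^\top(x-z)+\tfrac32\|x-z\|_H^2.$$

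This is projected gradient descent in the $H$-norm, and it contracts by the factor $8/9$. Hence $O(L)$ steps reach the required accuracy.

List $z_0$ and then all centers and inner iterates in order. There are $O(R^{2/3}L^3)$ of them, which is fewer than $K$, and we pad the list with copies of the final output. All points are within $10R\le\sqrt N/4$ of $x^*_{n,\nu}$, so (H2) holds.

Finally, the optimality condition for $\tilde f_{m,\mu}$ gives $z_0\in\mathcal S_0$. Suppose $z_0,\dots,z_j\in\mathcal S_j$. The gradients of $F$ at these points lie in $\mathcal S_j$, and its Hessians there leave $\mathcal S_j$ invariant. A new center thus lies in $\mathcal S_j$. So does a new inner iterate, because its subproblem has a unique solution and is invariant under reflection in $\mathcal S_j$. This proves (H3). ∎

**Proof of Theorem 6.** Put $V:=\gamma N/L^3\le N^{2/3}/L^3$. If $\sqrt V<Lh$, the claimed bound is at most 1, and the distribution $a=0$ works. Otherwise set

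$$J:=\lceil L^2\rceil,\qquad M:=\Big\lfloor\frac{\sqrt V}{8h}\Big\rfloor,\qquad\kappa:=40L\sqrt{V/N},\qquad\delta_0:=\frac{1600h^2}{V}.$$

*Construction.* Take $J$ racks that share $b$ and the bias example but have separate clocks and chains. For each clock $s$, add the two *noise* examples $\pm e_s/2-\kappa e_b$, each with probability $V/(2N)$.

The dimension is $1+J(1+Mk)\le N^{1/3}$. Examples other than the bias example have total probability at most $2JV/N$. Hence (7) gives $\gamma_n\le(8+4JV)/N\le\gamma$.

*Typical samples.* For a given clock, let $W(n)$ be the sum of the signs of its noise examples among $a_1,\dots,a_n$. With probability at least $1-1/N$, the rack events hold together with the following.

- **(E1)** Each clock has at most $2V$ noise examples, and $|W(n)|\le L\sqrt V$ for all $n$.
- **(E2)** For every $\delta$, each index interval of length $\delta N$ contains at most $2\delta wM+w$ drivers of each rack.
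- **(E3)** Whenever $N/20\le m<n\le N$ and $\delta:=(n-m)/N\ge\delta_0$, some clock satisfies
$$\sqrt V/200\le W(m)\le\sqrt V/100,\qquad W(n)-W(m)>\sqrt{\delta V}.$$

Indeed, Bernstein's inequality and a union bound show that (E1) and (E2) fail with probability $e^{-\Omega(L^2)}$.

For (E3), fix $m$ and $n$, and condition on everything except the signs. Except with probability $e^{-\Omega(L^3)}$, every clock has between $V/40$ and $2V$ noise examples up to index $m$, and at least $\delta V/2$ in $(m,n]$. These counts tend to infinity. By the central limit theorem, each clock then satisfies both conditions with probability at least an absolute constant $c_0>0$, independently of the other clocks. A union bound over $m,n$ contributes $N^2(1-c_0)^J=e^{-\Omega(L^2)}$.

*The bias.* Let $n_b$ be the number of bias examples among the first $n$. At $x_n$, equation (1) gives

$$b-\frac{2n_b}{\sqrt N}\,\sigma\Big(-\frac{2b}{\sqrt N}\Big)=U_{\rm all}-\kappa P. \tag{8}$$

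Here $U_{\rm all}\in[0,JV/\sqrt N]$ is the force of all racks, bounded by (3), and $P\le2JV$ is the total weight of the noise examples. The right side is $o(\sqrt N)$, because $V^{3/2}\le N/L^{9/2}$. Also $n_b=n-o(N)$. Thus $u=b/\sqrt N$ satisfies $u=2(n/N)\sigma(-2u)+o(1)$. Since $\sigma(-2/3)>1/3$ and $\sigma(0)=1/2$,

$$b\ge\sqrt N/3\ \text{ if }n\ge N/2,\qquad b<\sqrt N/13\ \text{ if }n<N/20. \tag{9}$$

*The clocks.* Suppose that $b\ge\sqrt N/13$ at $x_n$, so that $\kappa b\ge2L\sqrt V$. Consider any clock, with $n_+$ positive and $n_-$ negative noise examples. Equation (1) says that $G(s)=-\Psi$, where

$$G(\xi):=\xi-\tfrac12\big[n_+\sigma(\kappa b-\xi/2)-n_-\sigma(\kappa b+\xi/2)\big].$$

We have $G'\ge1$, and $G(\xi)=\xi-W(n)/2+O(Ne^{-\Delta})$ for $|\xi|\le L\sqrt V$. By (E1) and (3), $|W(n)/2-\Psi|\le L\sqrt V-1$. Therefore

$$s=W(n)/2-\Psi+o(1). \tag{10}$$

In particular $|s|\le L\sqrt V$, so every noise example has weight at least $1-e^{-\Delta}$.

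*No long hand-over.* Suppose that $(m,1/m)\to(n,1/n)$ is a $K$-step hand-over with $n\ge N/2$ and $\delta:=(n-m)/N\ge\delta_0$. Lemma 4 and (9) give $b\ge\sqrt N/13$ and $m\ge N/20$.

Fix the clock supplied by (E3). Since $\Psi\le\sqrt V/(4L)$, equation (10) gives $0\le s\le\sqrt V/200+1$. Hence $0\le\chi\le13s/h\le M-2$, and Lemma 4 yields $\chi'\le\chi+3$. We now bound the increments of $\Psi$, $b$ and $s$.

Consider the drivers of this rack among the first $m$ examples. If $g\le\chi-1$, Lemma 3(b) shows that their weight is already at least $1-e^{-\Delta}$ at $x_m$. If $g\ge\chi+4$, Lemma 3(a) shows that it is still at most $e^{-\Delta}$ at $x_n$. At most five values of $g$ remain, with at most $10w$ drivers in total. Adding the new drivers, which (E2) counts, gives

$$\Psi'-\Psi\le\frac Ah\,(2\delta wM+12w)=\frac hL\,(2\delta M+12)\le\frac{\delta\sqrt V}{8}+h. \tag{11}$$

Next compare (8) at $m$ and at $n$. For fixed $n_b$, its left side has derivative at least 1 in $b$. At most $\delta N$ bias examples are added, and $P'\ge P-Ne^{-\Delta}$. Hence

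$$b'-b\le2\delta\sqrt N+JV/\sqrt N+1.$$

Recall that $s=h\chi b/\sqrt N$, $b'\le\sqrt N$, $0\le h\chi\le\sqrt V/8$ and $JV^{3/2}=o(N)$. It follows that

$$s'-s\le3h+\frac{h\chi}{\sqrt N}\,(b'-b)\le3h+\frac{\delta\sqrt V}{4}+o(1). \tag{12}$$

Combine (10)–(12), using $\delta\le1$ and $h\le\sqrt{\delta V}/40$:

$$W(n)-W(m)\le10h+\tfrac34\delta\sqrt V\le\sqrt{\delta V}.$$

This contradicts the choice of the clock.

Thus, after the last index with $n_t<N/2$, every stage adds fewer than $\delta_0N$ examples. The number of these stages is at least

$$\frac1{2\delta_0}=\frac{\gamma N}{3200\,k^3L^{11}}\ge L^{-14}\,\frac{\gamma N}{K^3}.\qquad∎$$

**Proof of Corollary 8.** For the lower bound, use the preceding construction with $K=1$ and $\gamma=N^{-1/3}$, but omit all chains, drivers and links. The dimension is $J+1$. Statements (E1), (E3), (9) and (10) hold as before, now with $\Psi=0$.

A short stage $m\to n$ with $n\ge N/2$ has $m\ge N/20$ by (9). By (10), it has $W(n)-W(m)\le3$ for every clock. So (E3) forces $n-m<\delta_0N$, and $T^\circ\ge1/(2\delta_0)=\tilde\Omega(N^{2/3})$ with probability at least $1-1/N$.

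For the upper bound, the proof of Theorem 7 with $R=1$ produces short stages. It therefore suffices to show that $\gamma_n=O((dL/n)^{1/3})$ in dimension $d$. By (7), we may assume $n\ge dL$. Put $\Lambda:=4(n/(dL))^{1/3}$ and split $\ell=\min(\ell,\Lambda)+(\ell-\Lambda)_+$.

Replacing one example changes any loss by at most 2. Hence the second part contributes at most $2\Pr[\ell(a_1^\top x_n)>\Lambda-2]$ to the gap. This is $O(1/\Lambda)$ by Markov's inequality and $\rho_n\le\log2$.

The first part takes values in $[0,\Lambda]$, is 1-Lipschitz in $x$, and has empirical mean at most $\log2$ at $x_n$. The ball $\|x\|\le\sqrt n$ contains $x_n$ and has a $(1/n)$-net of size $e^{O(dL)}$. The multiplicative Chernoff bound on this net, with total failure probability $1/N$, bounds the contribution of the first part by

$$O\big(\sqrt{\Lambda dL/n}+\Lambda dL/n\big).$$

With our choice of $\Lambda$, both contributions are $O((dL/n)^{1/3})$. ∎
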